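\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HV}{\mathcal{HV}}
\newcommand{\Sphere}{\mathcal{S}_+^{k-1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Exact Convergence Rates for Expected Hypervolume Improvement\\ via Random Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected hypervolume improvement (EHVI) is the standard acquisition function for multi-objective Bayesian optimization, but its rate of convergence has remained unknown. We determine this rate for $k$ objectives on $[0,1]^n$, exact observations, and Mat\'ern kernels of smoothness $\nu>1$. With $m=\min(n,k-1)$, the worst-case hypervolume regret of EHVI after $T$ evaluations is $\Theta(T^{-1/m}+T^{-\nu/(n(m+1))})$, whereas the minimax rate is $\Theta(T^{-1/m}+T^{-\nu/n})$. Thus EHVI is rate optimal if and only if $\nu\ge n(1+1/m)$. With the usual Mat\'ern-$5/2$ kernel, at least two inputs and at least three objectives, it is slower in the worst case than grid search. Our analysis uses the hypervolume scalarization of Golovin and Zhang to write EHVI as an average of improvements along rays, and traces the loss to this averaging. For $\nu<n$ we determine, up to logarithms, the rate obtained by averaging over any number of random rays. A single ray is minimax optimal, and the worst-case rate deteriorates as the estimate of EHVI becomes more accurate.
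\end{abstract}

\section{Introduction}

Many design and tuning problems have several competing objectives $F(x)=(f_1(x),\dots,f_k(x))$, each expensive to evaluate. The aim is to approximate the Pareto frontier with few evaluations. Progress is usually measured by the volume that the observed outputs dominate \cite{ZT99}, and the part of the attainable volume that is still missing is the \emph{hypervolume regret}.

The most direct Bayesian approach fits a Gaussian process to each objective and evaluates the input with the largest \emph{expected hypervolume improvement} (EHVI) \cite{EGN06}. This rule has been in use for twenty years and underlies the widely used $q$EHVI and NEHVI algorithms \cite{DBB20,DBB21}, which reduce to it for sequential, exact observations. Its theory has concerned a single step: monotonicity of the criterion \cite{EDK11}, algorithms and hardness for computing it \cite{YEDB19,DSZL25}, and convergence of Monte Carlo approximations to its maximizer \cite{DBB20,DBB21}. To our knowledge, no rate has been proved for the regret of the resulting optimization process, and it was not known whether the rule is rate optimal.

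Much more is known for one objective. For a Mat\'ern kernel of smoothness $\nu$ on an $n$-dimensional domain, Bull \cite{Bull11} showed that the minimax error after $T$ exact evaluations is of order $T^{-\nu/n}$, and that expected improvement achieves $T^{-\min(\nu,1)/n}$ up to logarithms. Nearly minimax rates have since been proved for upper confidence bounds \cite{Iwa25} and Thompson sampling \cite{WZWN26}.

For several objectives, guarantees have come mainly from scalarization. Golovin and Zhang \cite{GZ20} wrote the hypervolume as the expected maximum of a random scalarization, and proposed optimizing one fresh scalarization at each step. Related polar formulas appear in \cite{SIZL18,DZ19}. Zhang \cite{Zha24} proved that exact maximizers of $T$ such scalarizations have regret $O(T^{-1/(k+1)})$, and that $\Omega(T^{-1/(k-1)})$ is unavoidable in general. The Vizier algorithm \cite{Song24} averages the scalarized improvement of an upper confidence vector over thousands of weights, which approximates its hypervolume improvement. Outside Bayesian optimization, Marescaux and Auger \cite{MA21} proved rates for greedy hypervolume maximization on convex or bi-Lipschitz bi-objective fronts, with every subproblem solved exactly. These results do not say how EHVI divides its budget between reducing uncertainty and filling in the frontier, and this division turns out to decide its rate.

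\subsection{Our contributions}

We determine the worst-case rate of EHVI up to constant factors. Let $m=\min(n,k-1)$, which is the largest possible dimension of the Pareto frontier.

\begin{theorem}[Rate of EHVI: Informal Restatement of Theorems~\ref{thm:ehvi} and~\ref{thm:minimax}]
For exact observations and a Mat\'ern kernel with $\nu>1$, the worst-case hypervolume regret of EHVI is
\[
\Theta\big(T^{-1/m}+T^{-\nu/(n(m+1))}\big).
\]
The minimax regret is $\Theta(T^{-1/m}+T^{-\nu/n})$, and it is attained by expected maximin improvement.
\end{theorem}

The lower bound for EHVI holds on one fixed $C^\infty$ problem, for all large $T$ and every initial design. It remains true if the hyperparameters are refitted at every step within bounded ranges. A slightly weaker bound holds even for affine objectives.

The scalarization identity of \cite{GZ20} explains the loss. It writes EHVI as the average, over rays from the reference point, of an expected improvement along each ray. A hole of depth $\epsilon$ in an otherwise well covered $m$-dimensional frontier is seen by about an $\epsilon^m$ fraction of the rays, so EHVI values it at $\epsilon^{m+1}$. An uncertainty $\sigma$ about the maximum of one objective is seen by a constant fraction of the rays, so EHVI values it at $\sigma$. The holes are therefore left at depth $\sigma^{1/(m+1)}$. They occur all over the frontier, so the regret is of the same order.

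This suggests sampling the rays. If only $J$ are drawn, a hole that is hit receives weight at least $1/J$, however narrow it is.

\begin{theorem}[Rate with $J$ Random Rays: Informal Restatement of Theorem~\ref{thm:rays}]
Let $1<\nu<n$, and estimate EHVI at each step from $J$ fresh random scalarizations. Uniformly in $J$ and up to logarithms in $T$, the worst-case expected regret is of order
\[
T^{-1/m}+\min\big\{J\,T^{-\nu/n},\;T^{-\nu/(n(m+1))}\big\}.
\]
For $J=1$ there are no logarithms, and the algorithm is minimax optimal.
\end{theorem}

Besides the identity of \cite{GZ20}, we borrow Bull's strategy of comparing expected with actual improvement on steps of small variance \cite{Bull11}. We count these steps with a volume argument of Li and Siegel \cite{LS24}, which was applied to kernel interpolation in \cite{SWH24}. The new results are:
\begin{itemize}
\item A convergence rate for EHVI, with no assumption on the shape of the Pareto frontier.
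\item A matching lower bound, which determines exactly when EHVI is rate optimal.
\item Minimax optimality of the expected maximin improvement of \cite{SS16}.
\item The tradeoff, up to logarithms, between the number of random scalarizations and the regret.
\end{itemize}

\section{Preliminaries}

Throughout, $n\ge1$, $k\ge2$, $\nu>1$, $m=\min(n,k-1)$ and $\X=[0,1]^n$. Inequalities between vectors are coordinatewise, $y+\delta$ adds the scalar $\delta$ to every coordinate, and $a_+=\max(a,0)$. Both $|\cdot|$ and $\dist$ refer to the maximum norm. All objectives are maximized, and we translate the reference point to the origin. A point $w$ is \emph{dominated} by a set $Y$ if $w\le y$ for some $y\in Y$.

\begin{definition}
The \textbf{hypervolume} of a compact set $Y\subset\R^k$ is $\HV(Y)=\vol\{w\ge0: w\text{ is dominated by }Y\}$. After evaluations at $X_t=\{x_1,\dots,x_t\}$ with outputs $Y_t=F(X_t)$, the \textbf{hypervolume regret} and the \textbf{hypervolume improvement} of $y\in\R^k$ are
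\[
r_t=\HV(F(\X))-\HV(Y_t),\qquad I_t(y)=\HV(Y_t\cup\{y\})-\HV(Y_t).
\]
\end{definition}

In particular $r_t-r_{t+1}=I_t(F(x_{t+1}))\ge0$. Let $H$ be the Sobolev space $H^{\nu+n/2}(\X)$. We take the worst case over
\[
\F_B=\{F:\ \|f_i\|_H\le B\text{ and }f_i\ge1\text{ for all }i\}.
\]
We assume $B\ge B_0(n,\nu)$, large enough for this class to contain the examples in our lower bounds. The condition $f_i\ge1$ keeps the outputs away from the reference point, as in \cite{Zha24}. For EHVI itself we will also remove it. Since $\nu>1$, the space $H$ embeds in $C^1(\X)$. Hence there are constants $L$ and $M$ such that every $F\in\F_B$ is $L$-Lipschitz and takes values in $[1,M]^k$. We put $Q=[1,M+1]^k$.

\subsection{Bayesian Optimization with Improvement Criteria}

Each objective is modeled by an independent Gaussian process with a constant prior mean and a Mat\'ern kernel of smoothness $\nu$. Observations are exact. The hyperparameters may be refitted at every step by any rule, provided that the prior means stay in a fixed compact subset of $\R$, and the amplitudes and length scales in a fixed compact subset of $(0,\infty)$. The first $t_0\ge1$ inputs are arbitrary.

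Positive constants $c,C$ may change from line to line. They depend on $n,k,\nu,B,t_0$ and the hyperparameter ranges, but never on $F$, $t$, $T$ or the number of rays $J$. We always take $T$ larger than such a constant, and we write
\[
\tau=T^{-\nu/n}.
\]

Let $\mu_{t,i}$ and $\sigma_{t,i}$ be the posterior mean and standard deviation of $f_i$ after $t$ observations, and let
\[
P_t(x)=\sup\{f(x):\ \|f\|_H\le1,\ f=0\text{ on }X_t\}.
\]
We use three standard facts \cite{Wen05,KHSS18}. The reproducing kernel Hilbert space (RKHS) of the kernel is $H$, with a norm that is equivalent to that of $H$ uniformly over our hyperparameter ranges. The value $\sigma_{t,i}(x)$ is the supremum above taken over the RKHS unit ball. Finally, $f_i-\mu_{t,i}$ vanishes on $X_t$, and its RKHS norm is at most that of $f_i$ minus the prior mean. So for a constant $\beta$,
\begin{equation}\label{eq:model}
cP_t(x)\le\sigma_{t,i}(x)\le CP_t(x),\qquad |f_i(x)-\mu_{t,i}(x)|\le\beta\,\sigma_{t,i}(x).
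\end{equation}
The following estimates are known in substance \cite{Bull11,LS24,SWH24}. A proof is in the appendix.

\begin{lemma}[Posterior Uncertainty]\label{lem:power}
For every sequence $x_1,x_2,\ldots$ in $\X$:
\begin{enumerate}
\item[(a)] $c\dist(x,X_t)^\nu\le P_t(x)\le C\dist(x,X_t)$ for all $t\ge1$ and $x\in\X$.
\item[(b)] If $P_t(x_{t+1})\ge a$ for $N$ values of $t$, then $a\le CN^{-\nu/n}$.
\end{enumerate}
\end{lemma}

A posterior draw at $x$ is the vector $\xi_t(x)$ with coordinates $\mu_{t,i}(x)+\sigma_{t,i}(x)Z_i$, where $Z\sim\mathcal N(0,I_k)$. Let $p=\Pr(Z\ge\beta+1)>0$. By \eqref{eq:model},
\begin{equation}\label{eq:draw}
\xi_t(x)\ge F(x)+cP_t(x)\ \text{ with probability at least }p,\qquad
\xi_t(x)\le F(x)+C(1+|Z|)P_t(x)\ \text{ always}.
\end{equation}

\textbf{EHVI} chooses $x_{t+1}$ to maximize $\E_Z I_t(\xi_t(x))$. \textbf{Expected maximin improvement} \cite{SS16} maximizes $\E_Z\,\eta_t(\xi_t(x))$, where
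\[
\eta_t(y)=\min_{y'\in Y_t}\max_i\,(y_i-y'_i)_+
\]
is the least $\eta\ge0$ for which $y-\eta$ is dominated by $Y_t$. We call $\eta_t(y)$ the \emph{margin} of $y$. Ties may be broken by any measurable rule.

\section{Hypervolume Improvement along Rays}

In this section we decompose both the improvement and the regret into contributions of individual rays. Let $\Sphere$ be the set of Euclidean unit vectors with positive coordinates, and let $\E_\lambda$ denote the uniform average over it.

\begin{lemma}[Hypervolume Scalarization \cite{GZ20}]\label{lem:gz}
Let $s_\lambda(y)=\min_i\,(y_i/\lambda_i)_+^k$ and $c_k=\pi^{k/2}/(2^k\Gamma(k/2+1))$. For every nonempty compact $Y\subset\R^k$,
\[
\HV(Y)=c_k\,\E_\lambda\max_{y\in Y}s_\lambda(y).
\]
\end{lemma}

The lemma is stated in \cite{GZ20} for finite sets, and the same proof covers compact sets: the ray in direction $\lambda$ meets the dominated region in a segment of length $\max_y s_\lambda(y)^{1/k}$, and one integrates in polar coordinates. Define the \emph{gain} of $y$ along $\lambda$ by
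\[
G_t(y,\lambda)=c_k\Big(s_\lambda(y)-\max_{y'\in Y_t}s_\lambda(y')\Big)_+ .
\]
It is nondecreasing in $y$, and Lemma~\ref{lem:gz} gives
\begin{equation}\label{eq:rays}
I_t(y)=\E_\lambda G_t(y,\lambda),\qquad r_t=\E_\lambda\max_{x\in\X}G_t(F(x),\lambda).
\end{equation}
Replacing the first average by a sample average gives Algorithm~\ref{alg}. The case $J=\infty$ is EHVI. The case $J=1$ follows the prescription of \cite{GZ20}, one random scalarization per step, with expected improvement as the criterion.

\begin{algorithm}[t]
\caption{Expected Improvement along $J$ Rays}\label{alg}
\SetKwInOut{Input}{Input}
\Input{$t_0$ evaluated points, budget $T$, number of rays $J\in\{1,2,\dots\}\cup\{\infty\}$}
\For{$t=t_0$ \KwTo $T-1$}{
\textbf{Sample:} If $J<\infty$, draw fresh independent uniform $\lambda_1,\dots,\lambda_J\in\Sphere$ and put $I_t^J(y)=\frac1J\sum_jG_t(y,\lambda_j)$. If $J=\infty$, put $I^J_t=I_t$.\\
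\textbf{Optimize:} Choose $x_{t+1}\in\X$ to maximize $A_t(x)=\E_Z I_t^J(\xi_t(x))$.\\
\textbf{Update:} Observe $F(x_{t+1})$ and update the $k$ models.
}
\Return{$X_T$}
\end{algorithm}

We need three properties of the gains, all proved in the appendix. The first shows that the margin is, up to constants, the gain along the best ray. The box bound in part (c) also appears in \cite{WPP26}.

\begin{lemma}[Gain and Margin]\label{lem:margin}
Let $F\in\F_B$ and $y\in Q$.
\begin{enumerate}
\item[(a)] $G_t(y+\delta,\lambda)\le G_t(y,\lambda)+C(\delta+\delta^k)$ for all $\lambda$ and all $\delta\ge0$. In particular $G_t(\cdot,\lambda)$ is $C$-Lipschitz on $Q$.
\item[(b)] $c\,\eta_t(y)\le\sup_\lambda G_t(y,\lambda)\le C\eta_t(y)$.
\item[(c)] $I_t(y)\ge c\,\eta_t(y)^k$.
\end{enumerate}
\end{lemma}

The second property says how much of the regret a single evaluation can remove, as judged by the sampled rays. The term $r_t/J$ is the advantage of using few rays.

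\begin{lemma}[Best Available Gain]\label{lem:best}
For $F\in\F_B$ and $1\le J\le\infty$, with the expectation taken over the rays of step $t$,
\[
\E\max_{x\in\X}I^J_t(F(x))\ge c\,\big(r_t^{m+1}+r_t/J\big).
\]
\end{lemma}

The third property bounds the sampling error in proportion to the margin. It holds uniformly in $y$, which matters because $x_{t+1}$ depends on the sampled rays.

\begin{lemma}[Improvement Concentration]\label{lem:conc}
Let $F\in\F_B$, $J<\infty$, $\Lambda=(\log T)/J$ and $\zeta=1/T$. Conditionally on the first $t$ evaluations, with probability at least $1-T^{-2}$, all $y\in Q$ satisfy
\begin{equation}\label{eq:conc}
\tfrac12I_t(y)-C\Lambda\eta_t(y)-C\zeta\ \le\ I^J_t(y)\ \le\ 2I_t(y)+C\Lambda\eta_t(y)+C\zeta .
\end{equation}
\end{lemma}

For $J=\infty$, inequality \eqref{eq:conc} holds trivially with $\Lambda=\zeta=0$.

\section{Hypervolume Regret Bounds}

We first compare the acquisition function with the actual gain. By \eqref{eq:draw}, monotonicity, Lemma~\ref{lem:margin}(a) and the boundedness of $P_t$, every step of Algorithm~\ref{alg} satisfies
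\begin{equation}\label{eq:sandwich}
p\max_{x\in\X}I_t^J(F(x))\ \le\ A_t(x_{t+1})\ \le\ I^J_t(F(x_{t+1}))+CP_t(x_{t+1}).
\end{equation}

\begin{theorem}\label{thm:ehvi}
The regret of EHVI satisfies
\[
c\,\big(T^{-1/m}+\tau^{1/(m+1)}\big)\ \le\ \sup_{F\in\F_B}r_T\ \le\ C\big(T^{-1/m}+\tau^{1/(m+1)}\big).
\]
The lower bound holds for one $C^\infty$ function $F$ that does not depend on $T$. The upper bound also holds without the condition $f_i\ge1$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:power}(b), at least $T/2$ of the steps $t_0\le t<T$ have $P_t(x_{t+1})\le C\tau$. Call these steps \emph{good}. At a good step, \eqref{eq:sandwich} and Lemma~\ref{lem:best} give
\[
r_t-r_{t+1}\ge c\,r_t^{m+1}-C\tau .
\]
If $c\,r_T^{m+1}\le2C\tau$ we are done. Otherwise, since $r_t\ge r_T$, every good step has $r_t-r_{t+1}\ge\frac c2r_t^{m+1}$. By convexity of $r\mapsto r^{-m}$,
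\begin{equation}\label{eq:recursion}
r_{t+1}^{-m}-r_t^{-m}\ \ge\ m\,(r_t-r_{t+1})\,r_t^{-m-1}\ \ge\ c/2 .
\end{equation}
The other steps do not decrease $r_t^{-m}$. Hence $r_T^{-m}\ge cT/4$, as required.

Now drop the condition $f_i\ge1$, so that only $|F|\le M$ is known. We recheck the two inequalities used above. For $|y|\le M$, the part of the positive orthant dominated by $y+\delta$ but not by $y$ has volume at most $(M+\delta)^k-M^k\le C(\delta+\delta^k)$. This gives \eqref{eq:sandwich} for $J=\infty$. The case $J=\infty$ of Lemma~\ref{lem:best} is extended at the end of its proof.
\end{proof}

For the lower bound, write $x=(u,v)$ with $u\in[0,1]^m$ and $v\in[0,1]^{n-m}$, where $v$ is absent if $m=n$. Define
\begin{equation}\label{eq:instance}
f_1=1+\psi(u_1),\qquad f_i=1+u_i\ \ (2\le i\le m),\qquad f_{m+1}=\dots=f_k=1+n-\sum_iu_i-\sum_jv_j .
\end{equation}
Here $\psi$ is smooth and nondecreasing, with $\psi(a)\le a$ on $[0,1]$ and $\psi(a)=a$ on $[0,\frac12]$. We fix two choices, and in each of them $f_1$ is maximal on an axis-parallel $q$-dimensional cube of side $\frac14$:
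\begin{itemize}
\item In the \emph{saturating instance}, $\psi$ is constant on $[\frac34,1]$, and $q=n$.
\item In the \emph{affine instance}, $n\ge2$, $\psi(a)=a$ throughout, and $q=n-1$.
\end{itemize}
The outputs $F(u,0)$ with $u\in[0,\frac12]^m$ form a flat piece of the Pareto frontier. We study its middle, using the sets
\[
R=\big\{(u,v)\in\X: u\in[\tfrac18,\tfrac38]^m\big\},\qquad U=[\tfrac3{16},\tfrac5{16}]^m .
\]
The next two lemmas are geometric and hold for any evaluated set. Their proofs are in the appendix.

\begin{lemma}[Value of a Hole]\label{lem:local}
Let $F$ be given by \eqref{eq:instance}, and let $g_t=\max_x\eta_t(F(x))$.
\begin{enumerate}
\item[(a)] $I_t(F(x))\ge c\,\eta_t(F(x))^{m+1}$ for all $x\in\X$.
\item[(b)] If $x\in R$, $0\le\delta\le1$ and $y=F(x)+\delta$, then $I_t(y)\le C\eta_t(y)\,(g_t+\delta)^m$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Cost of Many Holes]\label{lem:holes}
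Let $F$ be given by \eqref{eq:instance} and let $0<\rho\le\frac1{16}$. Suppose at most $N$ points of $X_T$ lie within distance $\rho$ of $U\times\{0\}$, and $N(2\rho)^m\le\frac12\vol(U)$. Then $r_T\ge c\rho$.
\end{lemma}

Taking $N=T$ shows that every algorithm has $r_T\ge cT^{-1/m}$ on both instances. The lower bound in Theorem~\ref{thm:ehvi} therefore follows from part (a) below, applied to the saturating instance.

\begin{proposition}\label{prop:lower}
Run Algorithm~\ref{alg} on either instance, and put $\omega=T^{-\nu/q}$. There is a constant $C_0\ge1$ such that:
\begin{enumerate}
\item[(a)] If $J=\infty$, then $r_T\ge c\,\omega^{1/(m+1)}$.
\item[(b)] If $\nu<q$ and $C_0\log T\le J<\infty$, then $r_T\ge c\min\{\omega^{1/(m+1)},\,J\omega/\log T\}$ with probability at least $\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D=\{\lambda\in\Sphere:\lambda_i\le\lambda_1/(M+1)\text{ for all }i\ge2\}$, which has positive probability. For $\lambda\in D$ and $y\in Q$ we have $y_1/\lambda_1\le1/\lambda_i\le y_i/\lambda_i$ for all $i\ge2$. Hence $s_\lambda(y)=(y_1/\lambda_1)^k$, so these rays see only the first objective.

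In case (b) we work on the following event: at every step $t_0\le t<T$, inequality \eqref{eq:conc} holds and at least a $\Pr(D)/2$ fraction of the rays lie in $D$. By Lemma~\ref{lem:conc} and a Chernoff bound, this fails with probability at most $T(T^{-2}+e^{-J\Pr(D)/8})\le\frac12$ when $C_0$ is large. In case (a) we put $\Lambda=\zeta=0$ and read $1/\Lambda$ as $\infty$. In both cases $\zeta=o(\omega)$.

Fix a step $t_0\le t<T$, and write $a=\max_xA_t(x)$ and $g=g_t$.

\emph{Step 1: the acquisition value stays large.} A ball of radius $h$ covers at most $(2h)^q$ of the $q$-dimensional cube on which $f_1$ is maximal. So that cube contains a point $x$ with $\dist(x,X_t)\ge cT^{-1/q}$, and Lemma~\ref{lem:power}(a) gives $P_t(x)\ge c\omega$. By \eqref{eq:draw}, with probability at least $p$ we have $\xi_t(x)\ge F(x)+\delta$, where $\delta=c\omega\le1$. No observed value of $f_1$ exceeds $f_1(x)$, so for $\lambda\in D$,
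\[
G_t(F(x)+\delta,\lambda)\ \ge\ c_k\lambda_1^{-k}\big((f_1(x)+\delta)^k-f_1(x)^k\big)\ \ge\ c_k\delta .
\]
It follows that
\begin{equation}\label{eq:floor}
a\ge c\omega .
\end{equation}
In particular, each term $C\zeta$ below is at most $a/2$ for large $T$, and can be absorbed.

\emph{Step 2: no hole is deep.} Take $x$ with $\eta_t(F(x))=g$. By \eqref{eq:sandwich}, \eqref{eq:conc} and Lemma~\ref{lem:local}(a), we have $g^{m+1}\le C(a+\Lambda g)$. Whichever of the two terms on the right is larger, we obtain
\begin{equation}\label{eq:depth}
g^m\le C\big(a^{m/(m+1)}+\Lambda\big).
\end{equation}

\emph{Step 3: points chosen in $R$ are far from all earlier points.} Suppose $x=x_{t+1}\in R$, and let $h=\dist(x,X_t)\le1$. For $0\le\delta\le1$ we have $\eta_t(F(x)+\delta)\le Lh+\delta$. Thus \eqref{eq:conc} and Lemma~\ref{lem:local}(b) give
\[
I^J_t(F(x)+\delta)\le C(h+\delta)(g^m+\delta^m+\Lambda)+C\zeta .
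\]
For $\delta>1$, Lemma~\ref{lem:margin} gives $I^J_t(F(x)+\delta)\le C\delta^k$. So the sum of these two bounds is valid for every $\delta\ge0$.

By \eqref{eq:draw} and Lemma~\ref{lem:power}(a), $\xi_t(x)\le F(x)+\delta$ for $\delta=C(1+|Z|)h$. Take the expectation over $Z$, use $h^k\le h^{m+1}$, and apply \eqref{eq:depth}. This yields
\[
a=A_t(x)\ \le\ Ch\,(g^m+h^m+\Lambda)\ \le\ Ch\,\big(a^{m/(m+1)}+h^m+\Lambda\big).
\]
One of the three terms on the right is at least $a/3$, so $h\ge c\min\{a^{1/(m+1)},a/\Lambda\}$. By \eqref{eq:floor},
\[
h\ \ge\ h_0:=c\min\{\omega^{1/(m+1)},\ \omega/\Lambda\},
\]
and we may take $h_0\le1$.

\emph{Step 4: many holes remain.} By Step 3, the points of $X_T\cap R$ outside the initial design are pairwise at least $h_0$ apart. Let $\rho=\gamma h_0$ for a constant $\gamma\le\frac1{16}$. A point $(u,v)$ within distance $\rho$ of $U\times\{0\}$ lies in $R$ and has $v\in[0,\rho]^{n-m}$. The separation between such points must therefore come from their $u$-coordinates, so $X_T$ contains at most $N=t_0+(2/h_0)^m$ of them. For small $\gamma$,
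\[
N(2\rho)^m\le(t_0+2^m)(2\gamma)^m\le\tfrac12\vol(U),
\]
and Lemma~\ref{lem:holes} gives $r_T\ge ch_0$.
\end{proof}

The factor $m+1$ in the exponent is a cost of the criterion, and other rules avoid it. By Lemma~\ref{lem:margin}(b), expected maximin improvement replaces the average over rays by a maximum, and this is enough. The proofs of the next two theorems are in the appendix.

\begin{theorem}\label{thm:minimax}
Every algorithm, deterministic or randomized, has $\sup_{F\in\F_B}\E\,r_T\ge c\,(T^{-1/m}+\tau)$. Expected maximin improvement has $r_T\le C(T^{-1/m}+\tau)$ for all $F\in\F_B$.
\end{theorem}

Sampling the rays interpolates between the minimax rate and the rate of EHVI.

\begin{theorem}\label{thm:rays}
Let $1<\nu<n$, $1\le J<\infty$ and $\ell=\min(J,\log T)$. Algorithm~\ref{alg} satisfies
\[
c\Big(T^{-1/m}+\min\Big\{\frac{J\tau}{\ell},\ \tau^{1/(m+1)}\Big\}\Big)\ \le\ \sup_{F\in\F_B}\E\,r_T\ \le\ C\Big(\ell^2T^{-1/m}+\min\big\{J\tau,\ \tau^{1/(m+1)}\big\}\Big).
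\]
In particular, it attains the minimax rate when $J=1$.
\end{theorem}

\section{Examples}

A regular grid of at most $T$ points has regret $O(T^{-1/n})$, by \eqref{eq:rays} and Lemma~\ref{lem:margin}(b). So EHVI is slower than grid search on the saturating instance whenever $\nu<m+1$. For the Mat\'ern-$3/2$ kernel this covers all $n\ge1$ and $k\ge2$. For the Mat\'ern-$5/2$ kernel it covers all $n\ge2$ and $k\ge3$. The table lists the exponent $\alpha$ in the worst-case rate $T^{-\alpha}$ for $\nu=5/2$.

\begin{center}
\begin{tabular}{cc|ccc}
inputs $n$ & objectives $k$ & one ray, or maximin & EHVI & grid\\ \hline
3 & 2 & $5/6$ & $5/12$ & $1/3$\\
6 & 3 & $5/12$ & $5/36$ & $1/6$\\
10 & 2 & $1/4$ & $1/8$ & $1/10$\\
10 & 4 & $1/4$ & $1/16$ & $1/10$
\end{tabular}
\end{center}

A slowdown occurs even without saturation. In the last row, Proposition~\ref{prop:lower}(a) gives four \emph{affine} objectives on which EHVI has regret $\Omega(T^{-5/72})$, which is still slower than the grid.

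The proofs use the law of $Z$ only through $\E|Z|^k<\infty$ and $\Pr(Z\ge\beta+1)>0$. They therefore apply, with constants depending on $Z$, when $Z$ is a constant vector with entries at least $\beta+1$. Then $\xi_t$ is an upper confidence vector, and Algorithm~\ref{alg} is an idealized noise-free form of the acquisition rule in \cite{Song24}.

Finally, the upper bounds do not use the inequality $\sigma_{t,i}\ge cP_t$. The rest of \eqref{eq:model} holds for a fixed squared exponential kernel with zero prior mean and objectives in a ball of its RKHS, since that space embeds continuously in $H$ for every $\nu$. Taking $\nu=2n$ shows that EHVI then has regret $O(T^{-1/m})$.

\section{Conclusion}

We determined the worst-case rate of EHVI for Mat\'ern kernels with $\nu>1$, and showed that it is minimax exactly when $\nu\ge n(1+1/m)$. Averaging over all rays undervalues holes that are individually small but together account for the regret. Taking the best ray removes the loss, and for $\nu<n$ so does sampling a single ray.

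These results are asymptotic and worst-case. Their constants depend on $n$ and $k$, and regret is measured on the evaluated points. We have not determined the sharp rates for noisy observations, for $\nu\le1$, or on average over the prior. We also do not know whether the logarithms in Theorem~\ref{thm:rays} are needed.

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:power} (Posterior Uncertainty)]
(a) Functions in the unit ball of $H$ are $C$-Lipschitz, which gives the upper bound. For the lower bound, fix a smooth $\chi$ supported in $(-1,1)^n$ with $0\le\chi\le\chi(0)=1$. Scaling the Fourier transform gives
\begin{equation}\label{eq:bump}
\|h^\nu\chi((\cdot-x)/h)\|_H\le C\qquad(0<h\le1).
\end{equation}
If $h=\dist(x,X_t)>0$, this function vanishes on $X_t$ and equals $h^\nu$ at $x$.

(b) We use the following entropy estimate \cite{BS67,ET96}: for $s>n/2$ and $N\ge1$, the unit ball of $H^s(\X)$ can be covered by $2^N$ balls of radius $CN^{-s/n}$ in the uniform norm.

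Let $\phi_x\in H$ represent evaluation at $x$. Then $P_t(x)$ is the distance from $\phi_x$ to the span of $\phi_{x_1},\dots,\phi_{x_t}$. Apply Gram--Schmidt, in order, to the representers of the $N$ given points $x_{t+1}$. Each resulting vector has length at least $a$, so the Gram matrix $K$ of these representers has $\det K\ge a^{2N}$.

Evaluation at the $N$ points maps the unit ball of $H$ onto the image of the Euclidean unit ball of $\R^N$ under $K^{1/2}$. The Euclidean ball contains a cube of side $2/\sqrt N$, so this image has volume at least $(2a/\sqrt N)^N$. By the entropy estimate, it is covered by $2^N$ cubes of side $CN^{-\nu/n-1/2}$. Comparing volumes gives $a\le CN^{-\nu/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin} (Gain and Margin)]
(a) Some coordinate of $\lambda$ is at least $k^{-1/2}$, so $s_\lambda\le((M+1)\sqrt k)^k$ on $Q$. Since $y\ge1$, we have $y+\delta\le(1+\delta)y$. By monotonicity and homogeneity,
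\[
s_\lambda(y+\delta)-s_\lambda(y)\le\big((1+\delta)^k-1\big)s_\lambda(y)\le C(\delta+\delta^k).
\]
The same bound follows for $G_t$. The Lipschitz property follows from $y'\le y+|y'-y|$ and the boundedness of $Q$.

(b) Write $\eta=\eta_t(y)\le M$. Some $y'\in Y_t$ has $y\le y'+\eta$, and $G_t(y',\lambda)=0$, so (a) gives the upper bound. For the lower bound, assume $\eta>0$ and let $\lambda=y/\|y\|_2$, so that $s_\lambda(y)=\|y\|_2^k\ge1$. Each $y'\in Y_t$ has a coordinate with $y_i'\le y_i-\eta\le(1-\frac{\eta}{M+1})y_i$. Hence $s_\lambda(y')\le(1-\frac\eta{M+1})s_\lambda(y)$, and $G_t(y,\lambda)\ge c_k\eta/(M+1)$.

(c) The cube $\{w:y-\min(\eta,1)<w\le y\}$ lies in the positive orthant and is dominated by $y$. By the definition of $\eta$, none of its points is dominated by $Y_t$. Its volume is at least $(\eta/M)^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:best} (Best Available Gain)]
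For $0<\epsilon\le1$ there is a set $S\subset\X$ of size at most $C\epsilon^{-m}$ such that $F(S)+\epsilon$ dominates every point of $F(\X)$. If $m=n$, take a grid of mesh at most $\epsilon/L$. If $m=k-1$, use the construction of \cite{PY00}: cover the range of $(f_1,\dots,f_{k-1})$ by $C\epsilon^{-(k-1)}$ closed cubes of side $\epsilon$, and choose a maximizer of $f_k$ in each nonempty preimage.

By \eqref{eq:rays} and Lemma~\ref{lem:margin}(a),
\begin{equation}\label{eq:net}
r_t\le\E_\lambda\max_{x\in S}G_t(F(x),\lambda)+C_1\epsilon ,
\end{equation}
where we may take $C_1\ge M^k\ge r_t$. Assume $r_t>0$ and choose $\epsilon=r_t/(2C_1)$. Then the expectation in \eqref{eq:net} is at least $r_t/2$, and $S$ does not depend on the rays of step $t$.

For finite $J$, the maxima over $S$ for the $J$ sampled rays are attained on a subset $S'$ of size at most $\min(J,\#S)$. Therefore
\[
\frac1J\sum_j\max_{x\in S}G_t(F(x),\lambda_j)\ \le\ \sum_{x\in S'}I^J_t(F(x))\ \le\ \min(J,Cr_t^{-m})\,\max_{x\in\X}I_t^J(F(x)).
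\]
Taking expectations proves the claim. For $J=\infty$, the same inequalities hold with $\E_\lambda$ on the left and $S'=S$.

Finally, \eqref{eq:net} also holds if we only know $|F|\le M$. Let $Y=Y_t\cup F(S)$. If $w\ge0$ is dominated by $Y+\epsilon$, then either some coordinate of $w$ is below $\epsilon$, or $w-\epsilon$ is nonnegative and dominated by $Y$. Hence
\[
\HV(F(\X))\le\HV(Y+\epsilon)\le\HV(Y)+k(M+1)^{k-1}\epsilon .
\]
Subtracting $\HV(Y_t)$ and applying Lemma~\ref{lem:gz} gives \eqref{eq:net}. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc} (Improvement Concentration)]
Fix $y\in Q$. The variables $G_t(y,\lambda_j)$ are independent, have mean $I=I_t(y)$, and lie in $[0,b]$ with $b=C\eta_t(y)$. If $b=0$ they all vanish, so assume $b>0$. On $[0,1]$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. Thus each variable $G$ satisfies $\E e^{G/b}\le e^{2I/b}$ and $\E e^{-G/b}\le e^{-I/(2b)}$. By Markov's inequality, with probability at least $1-2e^{-\theta}$,
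\[
I/2-b\theta/J\ \le\ I^J_t(y)\ \le\ 2I+b\theta/J .
\]
Take $\theta=(2k+3)\log T$ and a union bound over a grid in $Q$ of mesh at most $T^{-2}$, which has $O(T^{2k})$ points. The functions $I_t$, $I_t^J$ and $\eta_t$ are $C$-Lipschitz on $Q$. Passing to the nearest grid point therefore costs at most $C(1+\Lambda)T^{-2}\le C/T$.
\end{proof}

The next two proofs use a reduction to $m+1$ coordinates. For a vector $y$ whose last $k-m$ coordinates are equal, let $\bar y$ denote its first $m+1$ coordinates. All vectors $F(x)+\delta$ from \eqref{eq:instance} have this form. For $w\in\R_+^k$, we have $w\le y$ if and only if $(w_1,\dots,w_m,\max_{i>m}w_i)\le\bar y$. This map sends Lebesgue measure on $\R^k_+$ to the measure on $\R_+^{m+1}$ with density $(k-m)w_{m+1}^{k-m-1}$. So we may compute hypervolumes in $\R_+^{m+1}$ with this density, and margins are unchanged. The density is at most $C$ on $[0,M+1]^{m+1}$, and at least $c$ where $w_{m+1}\ge\frac12$.

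\begin{proof}[Proof of Lemma~\ref{lem:local} (Value of a Hole)]
(a) Let $\eta=\eta_t(F(x))$. No point of the cube $\{w:\bar F(x)-\min(\eta,\frac12)<w\le\bar F(x)\}$ is dominated by $\bar Y_t$. The density is at least $c$ on this cube, so $I_t(F(x))\ge c\eta^{m+1}$.

(b) Let $W\subset\R_+^{m+1}$ be the set dominated by $\bar y$ but not by $\bar Y_t$, and put $\theta=g_t+\delta$. We first show that $W$ lies in a cube of side $C\theta$. If $m\theta>\frac18$, the cube $[0,M+1]^{m+1}$ will do.

Otherwise write $x=(u,v)$ and $y^0=\bar F(u,0)\ge\bar F(x)$, so that every $w\in W$ has $w\le y^0+\delta$. For $1\le j\le m+1$, let
\[
y^j=y^0+\theta-(m+1)\theta\,e_j ,
\]
where $e_j$ is the $j$th basis vector. This vector has the same coordinate sum as $y^0$. Its first $m$ coordinates lie in $[1,\frac32]$, because $u\in[\frac18,\frac38]^m$ and $m\theta\le\frac18$. Hence $y^j=\bar F(u',0)$ for some $u'\in[0,\frac12]^m$. By the definition of $g_t$, the point
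\[
y^j-g_t=y^0+\delta-(m+1)\theta\,e_j
\]
is dominated by $\bar Y_t$. So every $w\in W$ has $y^0_j+\delta-(m+1)\theta<w_j\le y^0_j+\delta$. As this holds for every $j$, the set $W$ lies in a cube of side $(m+1)\theta$.

Next, $\bar y-\eta_t(y)$ is dominated by $\bar Y_t$. So every $w\in W$ has $\bar y_j-\eta_t(y)<w_j\le\bar y_j$ for at least one $j$. Thus $W$ is covered by $m+1$ slabs of the cube, each of thickness at most $\eta_t(y)$. Its measure is at most $C\eta_t(y)\theta^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holes} (Cost of Many Holes)]
Let $U'=\{u\in U:\dist((u,0),X_T)>\rho\}$. Each of the $N$ nearby points excludes a set of $u$ of volume at most $(2\rho)^m$, so $\vol(U')\ge\frac12\vol(U)$.

Put $\epsilon=\rho/(m+1)$, and suppose $u\in U$ and $F(u',v')\ge F(u,0)-\epsilon$. The first $m$ objectives, together with $\psi(u_1')\le u_1'$, give $u_i'-u_i+\epsilon\ge0$ for all $i$. The last objective gives
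\[
\sum_i(u_i'-u_i+\epsilon)+\sum_jv_j'\le(m+1)\epsilon=\rho .
\]
All summands are nonnegative, so $|(u',v')-(u,0)|\le\rho$.

Consequently, for $u\in U'$ and $0<\theta<\epsilon$, the point $\bar F(u,0)-\theta$ is dominated by $\bar F(\X)$ but not by $\bar Y_T$. Its coordinates are at least $\frac12$. The map $(u,\theta)\mapsto\bar F(u,0)-\theta$ is affine, with determinant of absolute value $m+1$. Hence $r_T\ge c\,(m+1)\epsilon\vol(U')\ge c\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax} (Minimax Rate)]
The lower bound $cT^{-1/m}$ follows from Lemma~\ref{lem:holes} with $N=T$; compare \cite{Zha24}. The lower bound $c\tau$ is the bump argument of \cite{Bull11}. Divide $\X$ into at least $2T$ congruent cubes of side $2h$, with $h\ge cT^{-1/n}$. Run the algorithm on $F\equiv(1,\dots,1)$. Some cube, with center $x$, has its interior left unvisited with probability at least $\frac12$. Now add $h^\nu\chi((\cdot-x)/h)$ to $f_1$. By \eqref{eq:bump}, the new function lies in $\F_B$. With probability at least $\frac12$ the algorithm sees only the value $(1,\dots,1)$, and its regret is then $h^\nu\ge c\tau$.

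For the upper bound, $\eta_t$ is nondecreasing and satisfies $\eta_t(y+\delta)\le\eta_t(y)+\delta$ for $\delta\ge0$. So \eqref{eq:draw} gives
\[
p\max_x\eta_t(F(x))\le\eta_t(F(x_{t+1}))+CP_t(x_{t+1}).
\]
Also $r_t\le C\max_x\eta_t(F(x))$, by \eqref{eq:rays} and Lemma~\ref{lem:margin}(b). As in the proof of Theorem~\ref{thm:ehvi}, either $r_T\le C\tau$, or $\eta_t(F(x_{t+1}))\ge c\,r_t>0$ at each of at least $T/2$ good steps.

Consider the second case. If $m=k-1$, Lemma~\ref{lem:margin}(c) gives $r_t-r_{t+1}\ge c\,r_t^{m+1}$ at these steps, and \eqref{eq:recursion} gives $r_T\le CT^{-1/m}$. If $m=n$, use $\eta_t(F(x_{t+1}))\le L\dist(x_{t+1},X_t)$. The good steps then produce at least $T/2$ points of $\X$ that are pairwise $c\,r_T$ apart, so $r_T\le CT^{-1/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rays} (Rate with $J$ Rays)]
\emph{Lower bound.} If $J<C_0\log T$, then $J/\ell\le C_0$ and the bound follows from Theorem~\ref{thm:minimax}. Otherwise $\ell=\log T$, and we combine that theorem with Proposition~\ref{prop:lower}(b) for the saturating instance.

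\emph{Upper bound.} Fix $F$ and $J$. The steps of the algorithm do not depend on the budget, so we may let it run indefinitely. Write $\bar r_t=\E r_t$ and $d_t=\eta_t(F(x_{t+1}))$. For $T\le t<2T$,
\[
\E I^J_t(F(x_{t+1}))\le2(\bar r_t-\bar r_{t+1})+C\frac{\ell}{J}\,\E d_t+\frac CT .
\]
If $J\le\log T$, this follows from Lemma~\ref{lem:margin}(b), since $\ell/J=1$. Otherwise it follows from Lemma~\ref{lem:conc} and the boundedness of $I_t^J$ on $Q$.

Combine this with \eqref{eq:sandwich} and Lemma~\ref{lem:best}, and average over $T\le t<2T$. By Lemma~\ref{lem:power}(b) and $\nu<n$, the average of $P_t(x_{t+1})$ is at most $\frac CT\sum_{N\le T}N^{-\nu/n}\le C\tau$. Also $1/T\le\tau$. Jensen's inequality and the monotonicity of $r_t$ now give
\begin{equation}\label{eq:block}
\bar r_{2T}^{\,m+1}+\frac{\bar r_{2T}}J\ \le\ C\Big(\frac{\bar r_T}T+\frac\ell J\,\bar d+\tau\Big),\qquad \bar d=\frac1T\sum_{t=T}^{2T-1}\E d_t .
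\end{equation}

Next we bound $\bar d$. If $m=k-1$, then $d_t^{m+1}\le C(r_t-r_{t+1})$ by Lemma~\ref{lem:margin}(c), so Jensen's inequality gives $\bar d\le C(\bar r_T/T)^{1/(m+1)}$. If $m=n$, then $d_t\le L\dist(x_{t+1},X_t)$, so by packing the $N$th largest $d_t$ is at most $CN^{-1/n}$. Since $n>\nu>1$, summing gives $\bar d\le CT^{-1/m}$.

According to which term on the right of \eqref{eq:block} is largest, $\bar r_{2T}$ is at most
\[
C(\bar r_T/T)^{1/(m+1)},\qquad C\ell\,\bar d,\qquad\text{or}\qquad C\min\{J\tau,\tau^{1/(m+1)}\}.
\]
Let $b_T=\ell^2T^{-1/m}+\min\{J\tau,\tau^{1/(m+1)}\}$. In every case,
\[
\bar r_{2T}\ \le\ C\ell\,(\bar r_T/T)^{1/(m+1)}+Cb_T\ \le\ \tfrac14\bar r_T+Cb_T ,
\]
where the second step uses Young's inequality and $\ell^{1+1/m}\le\ell^2$.

The quantity $\ell$ is nondecreasing in $T$, and all exponents of $T$ in $b_T$ lie in $[-1,0)$. Hence $b_T\le2b_{T'}$ whenever $T\le T'\le2T$, and
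\[
\frac{\bar r_{2T}}{b_{2T}}\le\frac12\cdot\frac{\bar r_T}{b_T}+C .
\]
Start this recursion at a sufficiently large constant $T_0$, where $\bar r_{T_0}/b_{T_0}\le M^kT_0^{1/m}$. It shows that $\bar r_T\le Cb_T$ for all $T=2^jT_0$, uniformly in $J$. Monotonicity of $\bar r_T$ and the comparison $b_T\le2b_{T'}$ extend the bound to all $T\ge T_0$.
\end{proof}

\end{document}
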